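\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\cDR}{\mathrm{cDR}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{How many turning points can a cumulative dose response have?\\
Incoherent feedforward motifs stepped up from steady state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wafi, de Oliveira and Sontag studied eight canonical incoherent feedforward motifs with a positive linear intermediate network. They showed that two of them, models 4 and 7, can have a nonmonotone cumulative dose response (cDR). We determine how far this nonmonotonicity can go when the system starts at steady state and the dose is raised above its baseline. For model 4, the instantaneous dose response (DR) and the cDR each have exactly one turning point, for every network and every observation time. For model 7, the DR again always has exactly one. Its cDR, however, has at least $n-1$ turning points for a suitable network of any even dimension $n\geq4$, with a suitable baseline and observation time. If the dimension is unrestricted, this cDR approximates any continuous curve on a compact dose interval, up to an affine change of the output scale. Thus integration over time, which is known to remove turning points, can also create arbitrarily many. Finally, the DR of models 2 and 5 can have arbitrarily many turning points. This completes the count for all eight motifs under the step-up protocol.
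\end{abstract}

\section{Introduction}

Many cells answer a sustained stimulus with a transient burst of activity and then return to their resting level. When this \emph{adaptation} is perfect, the steady-state output says nothing about the size of the stimulus, and one has to measure the transient \cite{Sontag}. Two measurements are common. The \emph{dose response} (DR) is the output at a fixed time, as a function of the input level. The \emph{cumulative dose response} (cDR) is the integral of the output up to that time, as in an assay of secreted cytokine.

An incoherent feedforward motif (IFFM) adapts because the input reaches the output along two paths of opposite sign. Gupta and Sontag \cite{GS} proved that two scalar IFFMs have a monotone cDR, although the DR can be nonmonotone. Wafi, de Oliveira and Sontag \cite{WOS} allowed a positive linear network of any dimension on the indirect path and identified eight canonical models. Under their initial conditions, six have a monotone cDR. For the other two, models 4 and 7, the slope of the cDR has opposite signs at small and at large doses, so there is at least one turning point. Jankovi\'c et al.\ \cite{Jankovic} later gave conditions for a monotone cDR under feedback and resource competition.

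These results do not count the turning points of a nonmonotone curve. The count matters for model discrimination: do two peaks in the data exclude a motif, or could an unobserved intermediate network explain them? For \emph{steady-state} responses, \cite{YS} gives necessary conditions for nonmonotonicity, and \cite{Scaffold} separates single-peaked from multiphasic curves in scaffold binding. We know of no corresponding count for the finite-time responses of the canonical IFFMs.

For systems that start at steady state, and doses above the baseline, we prove the following.
\begin{itemize}
\item In model 4, the DR and the cDR always have exactly one turning point. The lower bound of one in \cite{WOS} cannot be improved in any dimension.
\item In model 7, that lower bound improves to $n-1$ for suitable examples of every even dimension $n\geq4$. With unrestricted dimension, the cDR approximates any shape on a compact dose interval, up to scale and offset.
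\item The DR of model 7 nevertheless has exactly one turning point at every time. The additional turning points of the cDR are produced by the integration.
\item In models 2 and 5, whose cDR is monotone, the number of turning points of the DR is unbounded.
\end{itemize}
The two nonmonotone mechanisms of \cite{WOS} therefore behave very differently. Under this protocol, a cDR with two peaks refutes model 4 whatever the network, but no number of peaks refutes model 7.

\section{Theoretical Framework}

Inequalities between vectors are entrywise. A \emph{peak} of a function is a strict local maximum, a \emph{valley} is a strict local minimum, and a \emph{turning point} is either of these. A critical point is \emph{nondegenerate} if the second derivative does not vanish there.

\subsection{IFFM dynamics}

We use the models of \cite{WOS}. A \emph{network} of dimension $n$ is a triple $(A,b,c)$, where $A\in\mathbb R^{n\times n}$ is Metzler and Hurwitz and $b,c\in\mathbb R^n$ are positive. For a constant dose $u>0$,
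\[
\dot x=Ax+bu,\qquad z=c^\top x .
\]
The output $y$ obeys one of the equations in Table~\ref{tab:models}, where $K\geq0$ is a Michaelis--Menten constant. We divide $c$ and $K$ by the static gain, so that $c^\top(-A^{-1}b)=1$, and remove the remaining rate constants by rescaling $t$ and $y$. This does not affect the number of turning points.

\begin{table}[h]
\centering
\caption{The eight canonical models in normalized form, numbered as in \cite{WOS}. Models 5, 3, 2 and 4 are also called IFFM1, IFFM2, IFFM3 and IFFM4 there.}
\label{tab:models}
\begin{tabular}{cl@{\qquad\qquad}cl}
\toprule
No. & $\dot y$ & No. & $\dot y$\\
\midrule
1 & $z/u-y$ & 5 & $u-zy$\\
2 & $z-uy$ & 6 & $1-zy/u$\\
3 & $u/(K+z)-y$ & 7 & $1/u-y/(K+z)$\\
4 & $1/(K+z)-y/u$ & 8 & $1-uy/(K+z)$\\
\bottomrule
\end{tabular}
\end{table}

The system \emph{starts at steady state} with \emph{baseline} $v>0$ if $(x_0,y_0)$ is its equilibrium for the input $v$. Then $x_0=-A^{-1}bv$, and
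\begin{equation}\label{eq:z}
z(t)=v+(u-v)r(t),\qquad r(t):=\int_0^t c^\top e^{A\sigma}b\dd\sigma .
\end{equation}
The matrix $e^{At}$ is nonnegative and invertible, so $\dot r>0$. Hence the \emph{step response} $r$ increases strictly from $0$ to $1$. We write $\bar r:=1-r$. The equilibrium output is $v/(K+v)$ in model 4 and $(K+v)/v$ in model 7. It is $1$ in every model when $K=0$.

\subsection{Dose response and cumulative dose response}

Fix $T>0$ and initial conditions that do not depend on $u$. Let $y_u$ be the output for the dose $u$, and set
\[
\DR(u,T):=y_u(T),\qquad \cDR(u,T):=\int_0^T y_u(t)\dd t .
\]
Both functions are real analytic in $u>0$, by analytic dependence of solutions on parameters.

\section{On the number of turning points}

Our lower bounds use \emph{alternation}. Suppose that the values of an analytic function at $L+2$ ordered points alternately rise and fall strictly. Then each of the $L$ inner points yields a local extremum between its two neighbors, and analyticity makes this extremum strict. So there are at least $L$ turning points. The conclusion survives small changes of the parameters, because it rests on finitely many strict inequalities.

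For upper bounds, say that $\Psi\in C^2(0,\infty)$ has \emph{property} (P) if
\begin{equation}\tag{P}
\Psi'(s)\geq0\quad\Longrightarrow\quad\Psi''(s)<0\qquad\text{for all }s>0 .
\end{equation}
In the applications $s=1/u$. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:criterion}
Let $v\geq0$, let $E\in C^2[0,\infty)$ be nonincreasing, and let $J\in C^2(0,\infty)$ be positive. Assume that
\begin{itemize}
\item[\emph{(i)}] $E+\theta J$ has property \emph{(P)} for every $\theta>0$;
\item[\emph{(ii)}] $J(s)\to0$ and $J(s)/s\to\infty$ as $s\to0$; if $v=0$, also $J(s)\to0$ as $s\to\infty$.
\end{itemize}
Then $F(s):=E(s)+(1-vs)J(s)$ has exactly one critical point in $(0,1/v)$, and it is a nondegenerate maximum.
\end{theorem}

\begin{proof}
By (ii), $F(s)\to E(0)$ as $s\to0$, and $F(s)>E(0)$ for small $s$. Also $\limsup_{s\to1/v}F(s)\leq E(0)$. Hence $F$ attains a maximum in $(0,1/v)$.

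Let $s_0$ be any critical point in this interval. Put $\theta=1-vs_0>0$ and $\Psi=E+\theta J$. At $s_0$, the equation $F'=0$ reads $\Psi'=vJ\geq0$. Thus $\Psi''<0$ by (i), and $\theta J'=vJ-E'\geq0$. It follows that
\[
F''(s_0)=\Psi''(s_0)-2vJ'(s_0)<0 .
\]
Every critical point is therefore a strict local maximum. Two of them would enclose a local minimum, so there is only one.
\end{proof}

One way to verify (i) is the classical argument behind Laguerre's rule of signs for Laplace transforms \cite[Part V]{PS}.

\begin{lemma}\label{lem:laguerre}
Let $\Psi(s)=\int_{[0,\infty)}e^{-s\xi}\,\nu(\mathrm d\xi)$ converge absolutely for $s>0$. Suppose that, for some $\xi_*\geq0$, the signed measure $\nu$ is nonnegative on $[0,\xi_*]$ and has a negative density on $(\xi_*,\infty)$. Then $\Psi$ has property \emph{(P)}.
\end{lemma}

\begin{proof}
We have $\Psi''(s)+\xi_*\Psi'(s)=\int\xi(\xi-\xi_*)e^{-s\xi}\,\nu(\mathrm d\xi)<0$.
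\end{proof}

\section{Applications to IFFM models}

Table~\ref{tab:count} summarizes the outcome. The zero entries are due to \cite{WOS}. For models 1, 3, 6 and 8, the forcing term of the dose sensitivity has a fixed sign \cite[Table 3]{WOS}, and the formulas given there remain valid for $K=0$ when $v>0$. For models 5 and 2, the cDR is monotone from any steady state \cite[Sections 4.1 and 4.3]{WOS}. The other entries are proved below.

\begin{table}[h]
\centering
\caption{Number of turning points in $u>v$ for a system started at steady state, as the network, $v>0$, $K\geq0$ and $T>0$ vary.}
\label{tab:count}
\begin{tabular}{cccc}
\toprule
Models & DR & cDR & Source\\
\midrule
1, 3, 6, 8 & 0 & 0 & \cite{WOS}\\
2, 5 & unbounded & 0 & Proposition~\ref{prop:25} and \cite{WOS}\\
4 & exactly 1 & exactly 1 & Theorem~\ref{thm:4}\\
7 & exactly 1 & unbounded & Theorems~\ref{thm:7DR} and~\ref{thm:7cDR}\\
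\bottomrule
\end{tabular}
\end{table}

Models 4 and 7 share a change of variables. Let $x_0=-A^{-1}bv$, where $K,v\geq0$ and $K+v>0$. Put $s=1/u$, and for the remaining time $\tau=T-t\in[0,T]$ define
\[
k(\tau):=K+v\,\bar r(T-\tau)>0,\qquad \alpha(\tau):=\frac{r(T-\tau)}{k(\tau)} .
\]
Then $k$ is nondecreasing and $\alpha$ is strictly decreasing. For some constant $C$ we have $0<\alpha(\tau)\leq C(T-\tau)$ on $[0,T)$. Consequently,
\begin{equation}\label{eq:limits}
\lim_{s\to0}\int_0^T\frac{s\dd\tau}{s+\alpha(\tau)}=0,\qquad
\int_0^T\frac{\dd\tau}{\alpha(\tau)}=\int_0^T\frac{\tau\dd\tau}{\alpha(\tau)}=\infty .
\end{equation}
By \eqref{eq:z}, $K+z(T-\tau)=k(s+\alpha)/s$. Since $k(1+v\alpha)=K+v$, we obtain
\begin{equation}\label{eq:key}
\frac{K+v}{K+z(T-\tau)}-vs=(1-vs)\,\frac{s}{s+\alpha(\tau)} .
\end{equation}
The lemmas and the proposition of this section are proved in Appendix~\ref{app}.

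\subsection{Model 4: Exactly one peak}

Let $w=(K+v)y-v$ and $\eta=w(0)$. In model 4,
\[
\dot w=\frac{K+v}{K+z}-vs-sw .
\]
Variation of parameters and \eqref{eq:key} give
\begin{equation}\label{eq:rep4}
\begin{aligned}
(K+v)\,\DR(u,T)-v&=E_0(s)+(1-vs)J_0(s),\\
(K+v)\,\cDR(u,T)-vT&=E_1(s)+(1-vs)J_1(s),
\end{aligned}
\end{equation}
where
\[
E_0=\eta e^{-sT},\quad J_0=\int_0^T\frac{se^{-s\tau}}{s+\alpha(\tau)}\dd\tau,\qquad
E_1=\eta\int_0^Te^{-s\tau}\dd\tau,\quad J_1=\int_0^T\frac{1-e^{-s\tau}}{s+\alpha(\tau)}\dd\tau .
\]

\begin{lemma}\label{lem:4}
If $\eta\geq0$ and $\theta>0$, then $E_0+\theta J_0$ and $E_1+\theta J_1$ have property \emph{(P)}.
\end{lemma}

\begin{theorem}\label{thm:4}
Consider model 4 with any network, where $K,v\geq0$ and $K+v>0$. Assume that $x_0=-A^{-1}bv$ and $y_0\geq v/(K+v)$. For every $T>0$, each of $\DR(\cdot,T)$ and $\cDR(\cdot,T)$ has exactly one critical point in $(v,\infty)$, and it is a nondegenerate maximum. The cDR has no critical point in $(0,v]$.
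\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:criterion} to \eqref{eq:rep4}. Since $\eta\geq0$, the functions $E_i$ are nonincreasing, and Lemma~\ref{lem:4} gives (i). Both $J_0$ and $J_1/T$ are positive and at most
\[
\min\Bigl\{\frac1s,\ \int_0^T\frac{s\dd\tau}{s+\alpha(\tau)}\Bigr\}.
\]
Hence they tend to $0$ as $s\to0$ and as $s\to\infty$. Fatou's lemma and \eqref{eq:limits} give $J_i(s)/s\to\infty$ as $s\to0$. This proves (ii), and with it the first claim.

Now let $v>0$ and $s\geq1/v$. Then
\[
(1-vs)J_1(s)=-\int_0^T(1-e^{-s\tau})\,\frac{vs-1}{s+\alpha(\tau)}\dd\tau .
\]
For $\tau>0$, the first factor in the integrand is positive, the second is nonnegative, and both have a positive $s$-derivative. Since $E_1'\leq0$, the cDR has a negative $s$-derivative in this range.
\end{proof}

The case $v=0$ includes the initial conditions of \cite[Lemma 3]{WOS}. That lemma gives thresholds $u_-$ and $u_+$ such that the cDR increases below $u_-$ and decreases above $u_+$. By Theorem~\ref{thm:4}, one can always take $u_-=u_+$.

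\subsection{Model 7: Exactly one valley of $\DR(u,T)$}

Start model 7 at steady state and let $w=K+v-vy$. Then
\[
\dot w=\frac{K+v}{K+z}-vs-\frac{w}{K+z},\qquad w(0)=0 .
\]
Define
\[
D(s,\tau):=\frac1{K+z(T-\tau)}=\frac{s}{k(\tau)(s+\alpha(\tau))},\qquad
\Lambda(s,\tau):=\int_0^\tau D(s,\sigma)\dd\sigma .
\]
By \eqref{eq:key},
\begin{equation}\label{eq:rep7}
K+v-v\,\DR(u,T)=(1-vs)J_2(s),\qquad
J_2(s):=\int_0^T\frac{s\,e^{-\Lambda(s,\tau)}}{s+\alpha(\tau)}\dd\tau .
\end{equation}

\begin{lemma}\label{lem:7}
If $v>0$, then $J_2$ has property \emph{(P)}.
\end{lemma}

\begin{theorem}\label{thm:7DR}
Consider model 7 with any network and any $K\geq0$, started at steady state with baseline $v>0$. For every $T>0$, the function $\DR(\cdot,T)$ has exactly one critical point in $(v,\infty)$, and it is a nondegenerate minimum.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:criterion} to \eqref{eq:rep7} with $E=0$. Lemma~\ref{lem:7} gives (i). For $u\geq v$ we have $0\leq\Lambda\leq T/(K+v)$, so (ii) follows from \eqref{eq:limits} and Fatou's lemma.
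\end{proof}

\subsection{Model 7: Arbitrarily many valleys of $\cDR(u,T)$}

Our examples are built from four parallel branches:
\begin{equation}\label{eq:net}
\begin{aligned}
&\dot x_1=\Omega(u-x_1) &&\text{(fast)},\\
&\dot x_2=\eps(u-x_2),\quad \dot x_3=\eps(x_2-x_3) &&\text{(slow)},\\
&\dot x_4=\Omega^{-1}(u-x_4) &&\text{(almost frozen)},\\
&\dot x_5=5(u-x_5),\quad \dot x_{4+j}=5(x_{3+j}-x_{4+j}),\quad 2\leq j\leq m &&\text{(chain)}.
\end{aligned}
\end{equation}
The chain is absent if $m=0$. The first three branches receive weights close to $\frac15$, $\frac25$ and $\frac25$ in $z$. These weights cancel the leading dependence of the cDR on the dose. At the next order, the slow branch contributes a negative multiple of $u^2$, while the chain contributes positive terms that we can choose. Shaping an impulse response with a chain of equal rates is Erlang's classical method of stages. The next lemma makes this description precise.

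\begin{lemma}\label{lem:real}
Let $m\geq0$, $p_0\in\mathbb R$, $p_1,\dots,p_m\geq0$ and $\chi>0$, and put
\begin{equation}\label{eq:Q}
Q(u):=u\Bigl(\sum_{j=0}^mp_j\zeta^j-\chi u\Bigr),\qquad \zeta:=\frac{u}{1+u} .
\end{equation}
Let $U\subset(0,\infty)$ be a compact interval and let $\delta>0$. There are a network of dimension $m+4$, a baseline $v\in(0,\min U)$, a time $T>0$, and constants $C_1>0$ and $C_0$ such that model 7 with $K=0$, started at steady state, satisfies
\[
\bigl|C_1\,\cDR(u,T)-C_0-Q(u)\bigr|<\delta\qquad\text{for all }u\in U .
\]
\end{lemma}

\begin{theorem}\label{thm:7cDR}
Consider model 7 started at steady state.
\begin{itemize}
\item[\emph{(i)}] For every $N\geq2$, there are a network of dimension $2N$, a baseline $v>0$ and a time $T>0$ such that $\cDR(\cdot,T)$ has at least $N$ valleys and $N-1$ peaks in $(v,\infty)$. This holds for $K=0$ and for all sufficiently small $K>0$.
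\item[\emph{(ii)}] Let $K=0$, let $f$ be continuous on a compact interval $U\subset(0,\infty)$, and let $\delta>0$. There are a network, a baseline $v\in(0,\min U)$, a time $T>0$, and constants $C_1>0$ and $C_0$ such that $|C_1\,\cDR(u,T)-C_0-f(u)|<\delta$ on $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts use the identity
\begin{equation}\label{eq:geom}
u=\frac{\zeta}{1-\zeta}=\sum_{j=1}^m\zeta^j+\frac{\zeta^{m+1}}{1-\zeta} .
\end{equation}

(i) Let $m=2N-4$, and define numbers $\pi_j$ by
\[
\prod_{i=1}^{m+1}(\xi-i)=\xi^{m+1}-\sum_{j=0}^m\pi_j\xi^j .
\]
For small $h>0$, take $\chi=1$, $p_0=h^{m+1}\pi_0$, and $p_j=1+h^{m+1-j}\pi_j>0$ for $1\leq j\leq m$. At $\zeta=h\xi$, with $\xi$ fixed, \eqref{eq:geom} gives
\[
\frac{Q(u)}{u\,h^{m+1}}=\sum_{j=0}^m\pi_j\xi^j-\frac{\xi^{m+1}}{1-h\xi}=-\prod_{i=1}^{m+1}(\xi-i)+O(h).
\]
For $1\leq l\leq2N-2$, let $u_l$ be the dose with $\xi=l-\frac12$. Since $m$ is even, we can fix $h$ so small that $Q(u_l)>0$ for odd $l$ and $Q(u_l)<0$ for even $l$. Since $Q(u)\to0$ as $u\to0$, there is also $u_0\in(0,u_1)$ with $Q(u_0)<Q(u_1)$.

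Apply Lemma~\ref{lem:real} on $U=[u_0,u_{2N-2}]$ with a small enough error. The resulting network has dimension $2N$. The values of its cDR at $u_0,\dots,u_{2N-2}$ alternate, and the low values are at the even indices.

Two further points extend the alternation. At $u=v$ we have $y\equiv1$, so $\cDR(v,T)=T$. For $u>v$, we have $v\leq z<u$ and
\[
\frac{\mathrm d}{\mathrm dt}(1-y)=\Bigl(\frac1z-\frac1u\Bigr)-\frac{1-y}{z} .
\]
Hence $0<1-y(t)\leq\int_0^Tz(\sigma)^{-1}\dd\sigma$ for $0<t\leq T$. This integral tends to $0$ as $u\to\infty$, by dominated convergence. So $\cDR(u,T)<T$ for $u>v$, and $\cDR(u,T)\to T$ as $u\to\infty$.

For a large enough $u_{2N-1}$, the values at the $2N+1$ doses
\[
v<u_0<u_1<\dots<u_{2N-1}
\]
therefore alternate, beginning and ending with a high value. This gives $N$ valleys and $N-1$ peaks. The strict inequalities persist for small $K>0$.

(ii) By the Weierstrass theorem, there is a polynomial $P(\zeta)=\sum_jP_j\zeta^j$ with $|uP(\zeta)-f(u)|<\delta/3$ on $U$. Choose $\chi>\max_j|P_j|$ and $m\geq\deg P$. Set $p_0=P_0$ and $p_j=\chi+P_j>0$ for $1\leq j\leq m$. By \eqref{eq:geom},
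\[
Q(u)=uP(\zeta)-\chi u\,\frac{\zeta^{m+1}}{1-\zeta} .
\]
For large $m$, the last term is smaller than $\delta/3$ in absolute value on $U$. Now apply Lemma~\ref{lem:real} with error $\delta/3$.
\end{proof}

Theorem~\ref{thm:7DR} applies to all of these examples. Each of these cDR curves is thus a time integral of DR curves that have a single valley, and no peak, above the baseline.

The offset in (ii) cannot be dropped, even for positive $f$. Indeed, $w=uy$ solves $\dot w=1-w/z$ with $w(0)=u$, and $z$ is nondecreasing in $u$. So $u\,\cDR(u,T)$ is always nondecreasing in $u$.

\subsection{Models 2 and 5: Arbitrarily many turning points of $\DR(u,T)$}

In models 2 and 5, integration removes every turning point of the DR. The next result shows that their number can grow linearly with the dimension, and that linear growth is the correct order for model 2.

\begin{proposition}\label{prop:25}
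Let $n\geq3$, and start at steady state. Model 2 with a suitable network of dimension $n$, and model 5 with a suitable network of dimension $n+1$, have a DR with at least $n-2$ turning points in $(v,\infty)$, for $v=1$ and some $T>0$. For every network of dimension $n$ and all $v,T>0$, the DR of model 2 has at most $4n+1$ turning points.
\end{proposition}

\section{Explicit Examples}

\paragraph{Two valleys with four intermediate species.}
In model 7 with $K=0$, use \eqref{eq:net} with $m=0$ and
\[
z=\Bigl(\frac15+\frac{98}{675}\eps\Bigr)x_1+\frac25x_3+\Bigl(\frac25-\frac{98}{675}\eps\Bigr)x_4 .
\]
This is the case $p_0=2\chi$, $\chi=49/2700$, in the proof of Lemma~\ref{lem:real}, before the zero entries of $b$ and $c$ are made slightly positive. Choose, in this order, $\eps$ small, $T$ large, $v$ small and $\Omega$ large. Up to an additive constant, $\eps^{-1}\cDR(u,T)$ is then uniformly close to
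\[
\frac{49}{3375}\,u(2-u)\qquad\text{on }[\tfrac12,\tfrac32].
\]
The cDR has a peak near $u=1$. As in the proof of Theorem~\ref{thm:7cDR}(i), it also has a valley on each side of this peak.

\paragraph{The condition on $x_0$ in Theorem~\ref{thm:4} is needed.}
For $n=1$, every $x_0\geq0$ has the form $-A^{-1}bv$. For $n=2$, other initial states can already produce a valley. In model 4, take $K=0$, $y_0=1$, $T=2$, and
\[
A=-\operatorname{diag}(\Omega,\Omega^{-1}),\quad b=(\Omega,\Omega^{-1})^\top,\quad c=(\tfrac12,\tfrac12)^\top,\quad x_0=(2e^{\Omega},0)^\top .
\]
Then $z(t)=e^{\Omega(1-t)}+ur(t)$, and $z\geq\min\{1,u/4\}$ for $\Omega\geq1$. As $\Omega\to\infty$, the function $1/z$ tends to $0$ on $[0,1)$ and to $2/u$ on $(1,2]$. By dominated convergence,
\[
\cDR(u,2)=u(1-e^{-2/u})+\int_0^2\frac{u\,(1-e^{-(2-t)/u})}{z(t)}\dd t\ \longrightarrow\ 2-u(1-e^{-1/u})^2 .
\]
The limit exceeds $1.9$ at $u=1/10$ and at $u=10$, and is less than $1.7$ at $u=1$. So the cDR has a valley for all large $\Omega$.

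\section{Conclusion}

We counted the turning points of the DR and the cDR for the eight canonical IFFMs, for steps up from a steady state. The nonmonotonicity result of \cite{WOS} is optimal for model 4, which always has exactly one peak. For model 7, it can be improved without bound, although the DR always has a single valley. Models 2 and 5 show the reverse behavior: the count is unbounded for the DR and zero for the cDR.

Several questions remain. The oscillations in our examples are small compared with the mean response, and we have not optimized their size. We have no upper bound in terms of $n$ for the cDR of model 7, and we have not decided whether it can have two valleys when $n\leq3$. Our exact counts for the DR do not cover doses below the baseline.

\appendix

\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:4}}

For $\xi\geq0$, define the bounded Lipschitz functions
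\[
L(\xi):=\int_0^Te^{-\alpha(\tau)\xi}\dd\tau,\qquad
M(\xi):=\int_0^{\min\{\xi,T\}}e^{-\alpha(\tau)(\xi-\tau)}\dd\tau .
\]
By Fubini's theorem, their Laplace transforms are, respectively,
\[
\int_0^T\frac{\dd\tau}{s+\alpha(\tau)}\qquad\text{and}\qquad\int_0^T\frac{e^{-s\tau}\dd\tau}{s+\alpha(\tau)} .
\]
So $J_1$ is the transform of $L-M$. Since $M(0)=0$, the function $J_0$ is the transform of $M'$.

The function $L$ is strictly decreasing. For $\xi\leq T$, the substitution $\sigma=\xi-\tau$ gives
\[
M(\xi)=\int_0^\xi e^{-\sigma\,\alpha(\xi-\sigma)}\dd\sigma ,
\]
which is increasing in $\xi$ because $\alpha$ is decreasing. For $\xi>T$, the definitions give $M'(\xi)<0$ and $M(\xi)>L(\xi)$.

Now $E_0+\theta J_0$ is the transform of the measure with density $\theta M'$ and an atom of mass $\eta\geq0$ at $T$. Lemma~\ref{lem:laguerre} applies with $\xi_*=T$.

Likewise, $E_1+\theta J_1$ is the transform of $\eta\mathbf 1_{[0,T]}+\theta(L-M)$. This density is positive at $0$, strictly decreasing on $[0,T]$, and negative on $(T,\infty)$. Lemma~\ref{lem:laguerre} applies with some $\xi_*\in(0,T]$. \qed

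\subsection*{Proof of Lemma~\ref{lem:7}}

Subscripts denote derivatives in $s$, and we suppress the argument $s$. The integrand of $J_2$ is $kDe^{-\Lambda}=-k\,\partial_\tau e^{-\Lambda}$. Integration by parts gives
\begin{equation}\label{eq:parts}
J_2=k(0)-k(T)e^{-\Lambda(T)}+\int_0^Tk'(\tau)e^{-\Lambda(\tau)}\dd\tau ,
\end{equation}
where $k'(\tau)=v\,\dot r(T-\tau)>0$. For $\tau<T$,
\[
D_s=\frac{\alpha}{k(s+\alpha)^2}>0,\qquad D_{ss}=-\frac{2}{s+\alpha}\,D_s .
\]
For $\tau>0$, put $B:=-\partial_se^{-\Lambda}=\Lambda_se^{-\Lambda}>0$. Then $B_s=-\omega B$, where
\[
\omega(\tau):=\Lambda_s-\frac{\Lambda_{ss}}{\Lambda_s}
=\int_0^\tau D_s\dd\sigma+\frac{\int_0^\tau\frac{2}{s+\alpha(\sigma)}\,D_s\dd\sigma}{\int_0^\tau D_s\dd\sigma}>0 .
\]
The first term is strictly increasing in $\tau$. The second is a weighted average over $[0,\tau]$ of the increasing function $2/(s+\alpha)$, so it is nondecreasing. Hence $\omega(\tau)<\omega(T)$ for $0<\tau<T$.

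Differentiating \eqref{eq:parts} twice, we obtain
\[
J_2'=k(T)B(T)-\int_0^Tk'B\dd\tau,\qquad
J_2''=-k(T)\omega(T)B(T)+\int_0^Tk'\omega B\dd\tau .
\]
Therefore
\[
J_2''+\omega(T)J_2'=\int_0^Tk'(\tau)B(\tau)\bigl(\omega(\tau)-\omega(T)\bigr)\dd\tau<0 ,
\]
which implies (P). \qed

\subsection*{Proof of Lemma~\ref{lem:real}}

Let $\bar u=\max U$ and
\[
\rho(\theta):=\frac35-\frac25(1+\theta)e^{-\theta},\qquad\text{so that}\qquad \rho'(\theta)=\frac25\theta e^{-\theta} .
\]
Thus $\rho$ increases from $\frac15$ to $\frac35$. Multiplying $Q$ by a positive constant does not affect the statement. We may therefore assume that
\begin{equation}\label{eq:chi}
\chi=\frac54\int_0^\infty\rho(\theta)\rho'(\theta)^2\dd\theta=\frac{49}{2700} .
\end{equation}
We first study a limiting equation with zero baseline and infinite horizon. We then approximate it by a network.

\medskip\noindent\textbf{Step 1: an exact identity.}
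Let $\phi\in C^1[0,\infty)$ be nondecreasing, with $\phi(0)=a>0$ and $\phi(\infty)=R<1$. For $u\in U$, let
\begin{equation}\label{eq:ideal}
\dot Y=\frac1u-\frac{Y}{u\phi},\qquad Y(0)=1 .
\end{equation}
The difference $g=Y-\phi$ satisfies $\dot g=-g/(u\phi)-\dot\phi$. Hence
\begin{equation}\label{eq:g}
g(t)=(1-a)W(0,t)-\int_0^tW(\sigma,t)\dot\phi(\sigma)\dd\sigma ,
\end{equation}
where
\[
0<W(\sigma,t):=\exp\Bigl(-\int_\sigma^t\frac{\dd t'}{u\phi(t')}\Bigr)\leq e^{-(t-\sigma)/\bar u} .
\]
Since $\dot\phi$ is integrable, $|g|$ has a majorant that is integrable, tends to $0$, and does not depend on $u\in U$. In particular, $Y(t)\to R$.

Set $\Phi(u):=\int_0^\infty g\dd t$. Equation \eqref{eq:ideal} says that $g=-u\phi\dot Y$. Integration by parts gives
\[
\frac{\Phi(u)}u=a-R^2+\int_0^\infty\dot\phi\,(\phi+g)\dd t .
\]
Inserting \eqref{eq:g}, we obtain
\begin{equation}\label{eq:Phi}
\frac{\Phi(u)}u=\underbrace{a-\frac{a^2+R^2}2}_{I_1}
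+\underbrace{(1-a)\int_0^\infty\dot\phi(t)W(0,t)\dd t}_{I_2}
-\underbrace{\iint_{0<\sigma<t}\dot\phi(\sigma)\dot\phi(t)W(\sigma,t)\dd\sigma\dd t}_{I_3} .
\end{equation}

\medskip\noindent\textbf{Step 2: the choice of $\phi$.}
Let
\[
\mu(t):=\sum_{j=1}^mp_j\frac{5^jt^{j-1}e^{-5t}}{(j-1)!},\qquad S:=\int_0^\infty\mu\dd t=\sum_{j=1}^mp_j ,
\]
and take
\[
\phi(t):=\rho(\eps t)+\eps\Bigl(4p_0+3S+\int_0^t\mu(\sigma)\dd\sigma\Bigr).
\]
Then
\[
a=\tfrac15+\eps(4p_0+3S),\qquad R=\tfrac35+\eps(4p_0+4S),\qquad \dot\phi(t)=\eps\bigl(\mu(t)+\rho'(\eps t)\bigr)\geq0 .
\]
So Step 1 applies for small $\eps>0$. We compute the limit of each $I_i/\eps$ as $\eps\to0$.

The constant term of $I_1$ is $\frac15-\frac12\bigl(\frac1{25}+\frac9{25}\bigr)=0$. Thus
\[
I_1/\eps\to\tfrac45(4p_0+3S)-\tfrac35(4p_0+4S)=\tfrac45p_0 .
\]

In $I_2$, the bound $\rho'(\eps t)\leq\eps t$ gives $\int_0^\infty\rho'(\eps t)W(0,t)\dd t\leq\eps\bar u^2$. Also $W(0,t)\to e^{-5t/u}$. By dominated convergence,
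\[
I_2/\eps\to\frac45\int_0^\infty\mu(t)e^{-5t/u}\dd t=\frac45\sum_{j=1}^mp_j\zeta^j .
\]

In $I_3$, expand the product $\dot\phi(\sigma)\dot\phi(t)$ into four terms. The function $\mu$ is integrable, $\mu$ and $\rho'$ are bounded, and the integral of $W$ in either variable is at most $\bar u$. Hence the three terms that contain $\mu$ contribute $O(\eps^2)$. In the fourth term, put $\sigma=\theta/\eps$ and $t=\sigma+\xi$. This gives
\[
I_3/\eps=\int_0^\infty\!\!\int_0^\infty\rho'(\theta)\,\rho'(\theta+\eps\xi)\,W\Bigl(\frac\theta\eps,\frac\theta\eps+\xi\Bigr)\dd\xi\dd\theta+O(\eps).
\]
The integrand is at most $\rho'(\theta)e^{-\xi/\bar u}$. It tends to $\rho'(\theta)^2e^{-\xi/(u\rho(\theta))}$, because $\phi(t)=\rho(\eps t)+O(\eps)$ uniformly in $t$. By dominated convergence and \eqref{eq:chi},
\[
I_3/\eps\to u\int_0^\infty\rho(\theta)\rho'(\theta)^2\dd\theta=\tfrac45\chi u .
\]

These limits remain valid if $u$ is replaced by a sequence in $U$ that converges to $u$ as $\eps\to0$. Since $U$ is compact, they are uniform. By \eqref{eq:Phi},
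\begin{equation}\label{eq:conv}
\frac5{4\eps}\,\Phi(u)\to Q(u)\qquad\text{uniformly on }U .
\end{equation}

\medskip\noindent\textbf{Step 3: realization by a network.}
Fix $\eps$ so that the error in \eqref{eq:conv} is less than $\delta/3$, and set $C_1=5/(4\eps)$. Using the majorant from Step 1, fix $T$ so that $C_1\int_T^\infty|g|\dd t<\delta/3$ on $U$. With $C_0=C_1\int_0^T\phi\dd t$, we have
\begin{equation}\label{eq:twothirds}
\Bigl|C_1\int_0^TY\dd t-C_0-Q(u)\Bigr|<\frac{2\delta}3\qquad\text{for all }u\in U .
\end{equation}

Both \eqref{eq:ideal} and model 7 have the form $\dot y=1/u-d(t)y$, $y(0)=1$, with a rate $d\geq0$. Solutions of such equations lie in $[0,1+T/u]$ on $[0,T]$. By variation of parameters, two of them satisfy
\begin{equation}\label{eq:lip}
\max_{[0,T]}|y_1-y_2|\leq\Bigl(1+\frac Tu\Bigr)\int_0^T|d_1-d_2|\dd t .
\end{equation}
It therefore suffices to make the rate $1/(v+(u-v)r)$ of model 7 close to $1/(u\phi)$ in $L^1(0,T)$, uniformly in $u\in U$.

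Since $\phi\geq a$, the function $1/(v+(u-v)\phi)$ tends uniformly to $1/(u\phi)$ as $v\to0$. Fix a sufficiently small $v\in(0,\min U)$. Next, take the system \eqref{eq:net} with
\[
z=a\,x_1+\frac25\,x_3+(1-R)\,x_4+\eps\sum_{j=1}^mp_j\,x_{4+j} .
\]
Its matrix is triangular, Metzler and Hurwitz. The weights are nonnegative. They sum to $1$ because $R=a+\frac25+\eps S$, so the static gain is $1$. The step response is
\[
r(t)=\phi(t)-a\,e^{-\Omega t}+(1-R)(1-e^{-t/\Omega}),
\]
which tends to $\phi$ in $L^1(0,T)$ as $\Omega\to\infty$. Fix a large $\Omega$.

Finally, replace the zero entries of $b$ and $c$ by a small positive number, and rescale $c$ to restore the unit gain. This yields a network of dimension $m+4$, and changes $r$ as little as we wish on $[0,T]$. Since
\[
\Bigl|\frac1{v+(u-v)r}-\frac1{v+(u-v)\phi}\Bigr|\leq\frac{\bar u}{v^2}\,|r-\phi| ,
\]
\eqref{eq:lip} shows that these choices can be made so that $C_1\bigl|\cDR(u,T)-\int_0^TY\dd t\bigr|<\delta/3$ on $U$. Together with \eqref{eq:twothirds}, this proves the lemma. \qed

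\subsection*{Proof of Proposition~\ref{prop:25}}

In model 2, the function $w=1-y$ satisfies $\dot w=(u-v)\bar r-uw$ and $w(0)=0$. Hence
\begin{equation}\label{eq:H}
1-\DR(u,T)=H(u):=(u-v)\int_0^Te^{-u(T-t)}\,\bar r(t)\dd t .
\end{equation}

\medskip\noindent\textbf{Lower bound for model 2.}
Let $v=1$, and fix doses $n+1<u_1<\dots<u_n$. The constant $1$ and the functions $(u-1)/(u-j)$, $2\leq j\leq n$, span the space of all $P(u)/\prod_{j=2}^n(u-j)$ with $\deg P<n$. By polynomial interpolation, there are real numbers $\beta_1,\dots,\beta_n$ such that
\[
\beta_1+\sum_{j=2}^n\beta_j\frac{u_l-1}{u_l-j}=(-1)^l,\qquad 1\leq l\leq n .
\]
Set $a_j=\beta_je^{-(n+1-j)T}$ for $j\geq2$, and $a_1=1-\sum_{j\geq2}a_j$.

Let $A$ be lower bidiagonal, with diagonal $-1,\dots,-n$ and subdiagonal entries $1$. Let $c=(1,\dots,1)^\top$. The vector with $i$th entry $1/(i-j)!$ for $i\geq j$, and $0$ for $i<j$, is an eigenvector of $A$ with eigenvalue $-j$. Rescale it to a vector $q_j$ with $c^\top q_j=1$, and put $b=\sum_jja_jq_j$. As $T\to\infty$, $b$ tends to the positive vector $q_1$. So for large $T$, the triple $(A,b,c)$ is a network with unit gain and $\bar r(t)=\sum_ja_je^{-jt}$. By \eqref{eq:H},
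\[
H(u)=\sum_{j=1}^na_j\,\frac{u-1}{u-j}\,\bigl(e^{-jT}-e^{-uT}\bigr).
\]
Since $u_l>n+1$, it follows that
\[
e^{(n+1)T}\bigl(H(u_l)-a_1e^{-T}\bigr)\to(-1)^l-\beta_1\qquad\text{as }T\to\infty .
\]
For large $T$, the values $H(u_1),\dots,H(u_n)$ alternate. This gives $n-2$ turning points.

\medskip\noindent\textbf{Lower bound for model 5.}
Keep this network and this $T$. Add a species with $\dot x_{n+1}=\Omega(u-x_{n+1})$, and use $z=\delta\,c^\top x+(1-\delta)x_{n+1}$ with $0<\delta<1$. Then $u-z=(u-1)\psi$, where $\psi(t)=\delta\,\bar r(t)+(1-\delta)e^{-\Omega t}$. In model 5, the function $w=y-1$ satisfies $\dot w=(u-z)-zw$. Hence
\[
\DR(u,T)-1=(u-1)\int_0^T\psi(t)\exp\Bigl(-\int_t^T\bigl[u-(u-1)\psi(\sigma)\bigr]\dd\sigma\Bigr)\dd t .
\]
Let $\Omega\to\infty$ and then $\delta\to0$. By dominated convergence, $(\DR(u,T)-1)/\delta\to H(u)$. So the alternation at $u_1,\dots,u_n$ carries over for suitable $\delta$ and $\Omega$.

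\medskip\noindent\textbf{Upper bound for model 2.}
For any network, $\bar r(t)=c^\top e^{At}(-A^{-1}b)$. Wherever $uI+A$ is invertible, \eqref{eq:H} becomes
\[
H(u)=(u-v)\,c^\top(uI+A)^{-1}\bigl(e^{AT}-e^{-uT}I\bigr)(-A^{-1}b).
\]
By Cramer's rule and continuity,
\[
\det(uI+A)^2H'(u)=P_1(u)+e^{-uT}P_2(u)\qquad\text{for all }u,
\]
where $P_1$ and $P_2$ are polynomials of degree at most $2n$. If both vanish, $H$ is constant. If only $P_2$ vanishes, the right side has at most $2n$ zeros. Otherwise, its derivative of order $2n+1$ is $e^{-uT}$ times a nonzero polynomial of degree at most $2n$. By Rolle's theorem, the right side then has at most $4n+1$ real zeros. Every turning point of $H$ is one of these zeros. \qed

\end{document}
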